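# Lower Bounds on the Number of Kinks of the Marginal Function for Non-Euclidean Trust-Region Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum of a quadratic over a Euclidean ball is known to be a continuously differentiable function of the radius. This paper counts the kinks, or points of non-differentiability, that appear in other norms. If the norm of an infinite-dimensional space does not come from an inner product, then for every $n\ge3$ some quadratic on some $n$-dimensional subspace produces at least $n-2$ kinks. One negative eigenvalue of the Hessian suffices, and an example shows that the linear order is optimal. For the $\ell_p$ norm on $\mathbb R^n$, with any $p\neq2$, we construct quadratics with exponentially many kinks and changes of curvature. Cubic models produce exponentially many kinks even in the Euclidean norm.

**Keywords.** Marginal function, trust regions, inner-product spaces, lower bounds

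**AMS subject classifications.** 46C15, 90C20, 90C31

## 1 Introduction

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, and let $|\cdot|$ be the Euclidean norm. We study the problem

$$\begin{array}{ll}\text{minimize}& q(s)\equiv g^\top s+\frac12 s^\top Hs\\ \text{subject to}&\|s\|\le\Delta,\end{array}\tag{1.1}$$

where $H$ is symmetric, and its marginal function

$$v(\Delta)=\min\{q(s):\|s\|\le\Delta\}.\tag{1.2}$$

A *kink* is a radius $\Delta>0$ at which $v$ is not differentiable. Additive constants in $q$ play no role and will be allowed.

Andrews and Vicente [2] proved that for ellipsoidal trust regions $v$ has no kinks and changes its curvature at most once, whatever the dimension. We ask whether another norm can retain even a weak form of this result: a bound on the number of kinks that is independent of the dimension.

For a real normed space $X$, let $K_n(X)$ be the supremum of the number of kinks over all $n$-dimensional subspaces of $X$ and all quadratics on them. Our main result is that every infinite-dimensional $X$ satisfies

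$$K_n(X)=0\ \text{ for all } n\qquad\text{or}\qquad K_n(X)\ge n-2\ \text{ for all } n\ge3,$$

and that the first alternative holds only for inner-product spaces. There are spaces arbitrarily close to Hilbert space in which $K_n$ grows only linearly. For the $\ell_p$ norms on $\mathbb R^n$ with $p\ne2$, the number of kinks can be exponential in $n$.

The closest lower bounds that we know concern solution paths of convex quadratic problems over polyhedra. Gärtner, Jaggi, and Maria [8] and Mairal and Yu [11] constructed paths with exponentially many linear pieces. However, a convex quadratic never produces a kink of (1.2). Bolte, Hochart, and Pauwels [5] found exponentially many perturbations at which a constraint qualification fails, whereas (1.1) is strictly feasible for every $\Delta>0$. Many characterizations of inner-product spaces are collected in [1], and one that involves the optimization of quadratic forms is given in [4]. We know of none that counts singularities.

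Section 2 recalls the sensitivity results that we need. The general lower bound is proved in Section 3, and its optimality in Section 4. Section 5 treats $\ell_p$ norms and cubic models.

## 2 Applying known sensitivity results

The substitution $s=\Delta u$ makes the feasible set independent of $\Delta$, so the theorem of Danskin [6] applies.

**Theorem 2.1** *Let $F(\Delta,u)$ be continuously differentiable and let $B$ be compact and nonempty. The right and left derivatives of $\min_{u\in B}F(\Delta,u)$ exist. They are, respectively, the minimum and the maximum of $\partial_\Delta F(\Delta,u)$ over the minimizers $u$.*

Hence $v'_->v'_+$ at a kink, and a kink occurs exactly when $\nabla q(s)^\top s$ is not constant on the solution set. If $H$ is positive semi-definite, two solutions satisfy $H(s-s')=0$ and $g^\top(s-s')=0$, so there are no kinks in any norm. For $\ell_1$-constrained least squares this appears in [16]. For indefinite $H$, Theorems 3.2 and 4.1 of [2] give the following.

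**Theorem 2.2** *If the norm comes from an inner product, then $v$ is continuously differentiable on $[0,+\infty)$. It is convex, concave, or first convex and then concave.*

## 3 A lower bound for general norms

A kink can disappear under a small uniform perturbation of $v$, so we first introduce a stable condition that produces kinks. We then reduce a general norm to one with rotational symmetry, and construct quadratics for such norms.

### 3.1 Switches

A *continuous family* is a family $Z(\Delta)$ of nonempty compact subsets of $\mathbb R^n$, continuous in the Hausdorff metric as $\Delta$ varies over a compact interval $I\subset(0,+\infty)$. The balls $B_\Delta=\{s:\|s\|\le\Delta\}$ are an example.

Fix a linear functional $\sigma$. A compact interval $J\subset I$ is a *switch* of a polynomial $q$ over $Z$ if there is a continuous function $\theta$ on $J$ such that:

- $\sigma(s)\ne\theta(\Delta)$ whenever $\Delta\in J$ and $s$ minimizes $q$ over $Z(\Delta)$;
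- $\sigma(s)-\theta(\Delta)$ is positive for all minimizers at one endpoint of $J$, and negative for all minimizers at the other.

Whenever we count switches, they have the same $\sigma$ and disjoint interiors.

**Proposition 3.1**

(a) *A switch over the balls persists under sufficiently small changes of the norm and of the coefficients of $q$.*

(b) *Let $Z_0(\Delta)$ be the set of minimizers of $q_0$ over $Z(\Delta)$, and assume that both families are continuous. A switch of $q_1$ over $Z_0$ is a switch of $q_0+\eta q_1$ over $Z$ for all small $\eta>0$.*

(c) *Let $L$ be an affine subspace containing a point of norm less than $\min I$, and let $\operatorname{dist}$ be a Euclidean distance. A switch of $q$ over $L\cap B_\Delta$ is a switch of $q+P\operatorname{dist}(\cdot,L)^2$ over $B_\Delta$ for all large $P$. The optimal values converge as $P\to+\infty$.*

*Proof.* By compactness, it suffices to show that limits of minimizers of the perturbed problems, taken along convergent sequences of radii, are minimizers of the unperturbed problem. In (a) this follows from the Hausdorff convergence of the balls.

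For (b), let $s_j$ be a minimizer for $(\eta_j,\Delta_j)$, with $(\eta_j,\Delta_j,s_j)\to(0,\Delta,s)$. Given $z\in Z_0(\Delta)$, choose $z_j\in Z_0(\Delta_j)$ tending to $z$. Then

$$0\le q_0(s_j)-q_0(z_j)\le\eta_j\big(q_1(z_j)-q_1(s_j)\big).$$

Thus $s\in Z_0(\Delta)$ and $q_1(s)\le q_1(z)$.

In (c), the family $L\cap B_\Delta$ is continuous, as one sees by moving towards the strictly feasible point. Apply (b) with $q_0=\operatorname{dist}(\cdot,L)^2$ and $\eta=1/P$. The penalized optimal value lies between $q(s_j)$ and the constrained optimal value, so it converges to the latter. ∎

**Proposition 3.2** *Suppose that a polynomial $q$ has finitely many given switches over the balls. For almost every sufficiently small $\rho$, the marginal function of $q+\rho\sigma$ has a kink in the interior of each of them.*

*Proof.* It suffices to treat one switch $J$. Put $F(\Delta,u)=q(\Delta u)/\Delta$ and $\vartheta(\Delta)=\theta(\Delta)/\Delta$. The marginal function divided by $\Delta$ is

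$$\min_{\|u\|\le1}\ F(\Delta,u)+\rho\sigma(u).$$

By compactness there are $\rho_0,\eta>0$ such that, for $|\rho|\le\rho_0$, the interval $J$ remains a switch and all minimizers satisfy $|\sigma(u)-\vartheta(\Delta)|\ge\eta$.

Call $(\Delta,\rho)$ a *tie* if $\sigma(u)-\vartheta(\Delta)$ takes both signs on the minimizers. For fixed $\rho$, the radii at which a given sign occurs form a nonempty closed set. These two sets cover $J$, so there is a tie, necessarily in the interior of $J$.

Let $(\Delta,\rho)$ and $(\Delta',\rho')$ be ties with $|\vartheta(\Delta')-\vartheta(\Delta)|\le\eta$. We can choose respective minimizers $u,u'$ on opposite sides so that

$$(\rho'-\rho)\big(\sigma(u')-\sigma(u)\big)\ge\eta|\rho'-\rho|.$$

Adding their two optimality inequalities and using the mean value theorem gives

$$\eta|\rho'-\rho|\le|\Delta'-\Delta|\,\big|\partial_\Delta F(\tilde\Delta,u)-\partial_\Delta F(\tilde\Delta,u')\big|\tag{3.1}$$

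for some $\tilde\Delta$ between $\Delta$ and $\Delta'$. Therefore the ties form the graph of a continuous function $\rho(\cdot)$ from a set $T\subset J$ onto $[-\rho_0,\rho_0]$.

Let $E$ be the set of $\Delta\in T$ that are not kinks for $q+\rho(\Delta)\sigma$. For $\Delta\in E$, Theorem 2.1 shows that $\partial_\Delta F(\Delta,\cdot)$ is constant on the minimizers. As $\Delta'\to\Delta$ in $T$, the points $u,u'$ cluster only at these minimizers. So (3.1) yields $\rho(\Delta')-\rho(\Delta)=o(|\Delta'-\Delta|)$.

It follows that $\rho(E)$ is a null set. Indeed, fix $\delta>0$, and let $E_j$ consist of those $\Delta\in E$ for which $|\rho(\Delta')-\rho(\Delta)|\le\delta|\Delta'-\Delta|$ whenever $\Delta'\in T$ is within $1/j$ of $\Delta$. The sets $\rho(E_j)$ increase to $\rho(E)$, and each has outer measure at most $\delta$ times the length of $J$. For $\rho\notin\rho(E)$, every tie is a kink. ∎

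### 3.2 Reducing to a norm with rotational symmetry

The Jordan–von Neumann constant of $X$ is

$$C(X)=\sup_{(x,y)\ne(0,0)}\frac{\|x+y\|^2+\|x-y\|^2}{2\|x\|^2+2\|y\|^2}.$$

It equals $1$ for inner-product spaces and exceeds $1$ for all others [10]. We use the theorems of Dvoretzky [7] and Milman [13] in the following form (see also [14]).

**Proposition 3.3** *For every $m\ge1$ and $\delta>0$ there is $d$ with the following properties.*

(a) *Every normed space $X$ of dimension at least $d$ admits a linear map $S:\mathbb R^m\to X$ with $|f|\le\|Sf\|\le(1+\delta)|f|$.*

(b) *Every 1-Lipschitz function on the Euclidean unit sphere of $\mathbb R^d$ varies by at most $\delta$ on the unit sphere of some $m$-dimensional subspace.*

The next statement is a standard application of Milman's method.

**Proposition 3.4** *Let $m\ge1$ and $\varepsilon>0$. Let $X_j$ be normed spaces, possibly infinite-dimensional, with $\dim X_j\to\infty$ and $C(X_j)>1+\varepsilon$. Along a subsequence, there are linear maps $T_j:\mathbb R^2\times\mathbb R^m\to X_j$ such that $\|T_j(e,f)\|$ converges locally uniformly to a norm $N(e,f)$. This norm depends on $f$ only through $|f|$, and $N(0,f)=|f|$. Moreover, there are $u,w\in\mathbb R^2$ with*

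$$N(w,0)=1,\qquad N(u+w,0)^2+N(u-w,0)^2<2N(u,0)^2+2.\tag{3.2}$$

*Proof.* Choose $x_j,y_j$ with $\|x_j\|^2+\|y_j\|^2=1$ for which the quotient defining $C(X_j)$ exceeds $1+\varepsilon$. Enumerate $\mathbb Q^2$.

Given $i$, take $j$ large and apply Proposition 3.3(a), with $\delta=1/i$, to a Euclidean space of sufficiently high dimension. Then apply part (b) successively to the functions

$$f\mapsto\tfrac12\|e_1x_j+e_2y_j+Sf\|$$

for the first $i$ rational points $e$. We obtain an $m$-dimensional Euclidean subspace on whose unit sphere each of these functions varies by at most $1/i$. Identify it with $\mathbb R^m$, and put $T_j(e,f)=e_1x_j+e_2y_j+Sf$.

The seminorms $\|T_j(\cdot)\|$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a seminorm $N$. By density and homogeneity, $N$ depends on $f$ only through $|f|$. Also $N(0,f)=|f|$.

For $u=(1,1)$ and $w=(1,-1)$ we have

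$$N(u+w,0)^2+N(u-w,0)^2=4<4(1+\varepsilon)\le2N(u,0)^2+2N(w,0)^2.$$

A degenerate seminorm on $\mathbb R^2$ satisfies the parallelogram law, so $N(\cdot,0)$ is a norm. Rescaling $u$ and $w$ gives (3.2). Finally, $N(e,f)=N(e,-f)=N(-e,f)$ implies $N(e,f)\ge\max\{N(e,0),|f|\}$, so $N$ is a norm. ∎

### 3.3 Constructing the quadratics

We now construct $m$ switches for the norm $N$. They are driven by the solution path of a Euclidean trust-region problem.

Let $D=\operatorname{diag}(1,\dots,m)$, and let $b$ be the positive multiple of $(1,\dots,1)^\top$ with $|D^{-1}b|=1$. For $\lambda,r\ge0$ define

$$f_\lambda=(D+\lambda I)^{-1}b,\qquad R(f)=(f-f_0)^\top D(f-f_0),\qquad \omega(r)=\min_{|f|\le r}R(f).$$

For $0<r\le1$, the unique minimizer is the point $f_\lambda$ of length $r$. The function $\omega$ is positive on $[0,1)$ and zero on $[1,+\infty)$. It is continuously differentiable by Theorem 2.2.

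By partial fractions, the functions

$$\pi(\lambda)=c_0+c^\top f_\lambda,\qquad c_0\in\mathbb R,\ c\in\mathbb R^m,\tag{3.3}$$

are all the quotients of a polynomial of degree at most $m$ by $\prod_{i=1}^m(i+\lambda)$. Thus $\pi$ can be prescribed at any $m+1$ distinct nonnegative points.

There are two cases, according to whether the identity

$$N(e,f)^2=N(e,0)^2+|f|^2\tag{3.4}$$

holds for all $e$ and $f$. In both we work on a hyperplane $L$ with coordinates $(x,f)\in\mathbb R\times\mathbb R^m$, and take $\sigma=x$ and $\theta=0$.

**Case I. The identity (3.4) fails**

Choose $e$ with $N(e,0)=1$ such that (3.4) fails somewhere on $L=\{(xe,f)\}$. The norm on $L$ is even in $x$, so its ball of radius $\Delta$ is given by

$$|f|\le\Delta,\qquad |x|\le\Delta\,\xi(|f|/\Delta).$$

Here $\xi$ is continuous, concave, and nonincreasing on $[0,1]$. It is positive on $[0,1)$, and $\xi(0)=1$. By assumption, $\xi(r)^2$ is not identically $1-r^2$.

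For $\alpha>0$ let $q_\alpha=R(f)-\alpha x^2$. Its marginal function on $L$ is

$$v_\alpha(\Delta)=\min_{0\le r\le\Delta}\ \omega(r)-\alpha\Delta^2\xi(r/\Delta)^2.\tag{3.5}$$

For every solution $(x,f)$, this minimum is attained at $r=|f|$, and $R(f)=\omega(|f|)$. In particular $|f|\le1$, and $f$ is either zero or one of the points $f_\lambda$.

The set $I_\alpha=\{\Delta:v_\alpha(\Delta)<0\}$ is an open half-line containing $(1,+\infty)$. For $\Delta\in I_\alpha$ every solution has $x\neq0$. The solutions with $x>0$ lie on the graph of the strictly convex function

$$f\mapsto\sqrt{\big(R(f)-v_\alpha(\Delta)\big)/\alpha}.$$

If there were two of them, their midpoint would be feasible and would have a smaller objective value. So there are exactly two solutions $(\pm x(\Delta),f(\Delta))$, and they depend continuously on $\Delta\in I_\alpha$.

We claim that $|f(\Delta)|$ is not constant on $I_\alpha$ for some $\alpha$. This is where the norm matters: for the Euclidean norm, two solutions occur only in the hard case, where the multiplier is constant.

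Suppose that $|f(\Delta)|=r_\alpha$ on $I_\alpha$ for every $\alpha$. Taking $\Delta=2$ gives $\omega(r_\alpha)<4\alpha$, so $r_\alpha\to1$ as $\alpha\to0$. For small $\alpha$ and $\Delta>1$, the point $r_\alpha$ is an interior minimizer in (3.5). Hence

$$\omega'(r_\alpha)=\alpha\Delta\,(\xi^2)'(r_\alpha/\Delta)$$

whenever the last derivative exists. Thus $(\xi^2)'(r)/r$ is constant almost everywhere on $(0,r_\alpha)$. Since $\xi$ is locally Lipschitz there, we can integrate. Letting $\alpha\to0$ gives

$$\xi(r)^2=1-kr^2\quad\text{on }[0,1]$$

for a constant $k\le1$. By assumption $k<1$.

The objective in (3.5) is now $\omega(r)+\alpha kr^2-\alpha\Delta^2$. Comparing $r_\alpha$ with $r=1$ at $\Delta=2$ gives $\omega(r_\alpha)+\alpha kr_\alpha^2\le\alpha k$. Therefore

$$v_\alpha(r_\alpha)\le\alpha(k-r_\alpha^2)<0$$

for small $\alpha$. The open set $I_\alpha$ then contains some $\Delta<r_\alpha$, which contradicts $|f(\Delta)|\le\Delta$. This proves the claim.

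Fix $\alpha$ as in the claim. By continuity there are radii $\Delta_0<\dots<\Delta_m$ in $I_\alpha$ such that $f(\Delta_j)=f_{\lambda_j}$ with distinct $\lambda_j$. Choose (3.3) with $\pi(\lambda_j)=(-1)^j$. Over the two-point family $\{(\pm x(\Delta),f(\Delta))\}$, the polynomial $x(c_0+c^\top f)$ has the switches $[\Delta_{j-1},\Delta_j]$. By Proposition 3.1(b), the quadratic

$$R(f)-\alpha x^2+\eta\,x(c_0+c^\top f)\tag{3.6}$$

has $m$ switches over $L\cap B_\Delta$ for small $\eta>0$.

**Case II. The identity (3.4) holds**

Take $u,w$ from (3.2). They are linearly independent. Put

$$L=\{(u+xw,f)\},\qquad \phi(x)=N(u+xw,0)^2,\qquad a=N(u,0).$$

On $L$ the constraint is $\phi(x)+|f|^2\le\Delta^2$. The triangle inequality gives

$$(|x|-a)^2\le\phi(x)\le(|x|+a)^2.\tag{3.7}$$

By (3.2), we can choose $1<\lambda_0<\dots<\lambda_m<2$ such that

$$\lambda\big(\phi(1)+\phi(-1)-2\phi(0)\big)<2\quad\text{for }\lambda\in[\lambda_0,\lambda_m].$$

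Choose (3.3) with $\pi(\lambda_j)=(-1)^j(4a+1)$. For $\lambda\in[\lambda_0,\lambda_m]$ define

$$G_\lambda(x)=\lambda\phi(x)-x^2+\pi(\lambda)x.$$

By (3.7), $G_\lambda$ tends to $+\infty$ quadratically, uniformly in $\lambda$. Since $G_\lambda(1)+G_\lambda(-1)<2G_\lambda(0)$, zero is never a minimizer. Also, (3.7) gives $\lambda|\phi(x)-\phi(-x)|\le8a|x|$. Comparing $x$ with $-x$ then shows that every minimizer of $G_{\lambda_j}$ has sign $(-1)^{j+1}$.

We reproduce these one-dimensional problems with a single quadratic. For large $\beta$ let

$$q(x,f)=\beta^2R(f/\beta)-x^2+x\big(c_0+c^\top f/\beta\big).\tag{3.8}$$

Parametrize the radius by $\Delta=\beta|f_\lambda|$, which is strictly decreasing in $\lambda$, and write $f=\beta f_\lambda+y$. Completing the square gives

$$q-\beta^2R(f_\lambda)=G_\lambda(x)+y^\top(D+\lambda I)y+\frac{x\,c^\top y}{\beta}+\lambda\big(\Delta^2-\phi(x)-|f|^2\big).$$

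At every feasible point, the right side is at least $G_\lambda(x)-|c|^2x^2/(4\beta^2)$. Conversely, for fixed $x$ and large $\beta$, take

$$f=\beta f_\lambda\sqrt{1-\phi(x)/\Delta^2}.$$

The constraint is then active and $|y|=O(\beta^{-1})$. So the right side equals $G_\lambda(x)+O(\beta^{-2})$, uniformly in $\lambda$.

These estimates show that the $x$-components of the solutions remain bounded as $\beta\to+\infty$. They also show that, if $\lambda\to\bar\lambda$ at the same time, these components cluster only at minimizers of $G_{\bar\lambda}$. Hence, for large $\beta$, the radii corresponding to the intervals $[\lambda_{j-1},\lambda_j]$ form $m$ switches of (3.8) over $L\cap B_\Delta$. We take $\beta$ so large that all these radii exceed $a$.

### 3.4 Counting the kinks

In (3.6) and (3.8), the Hessian is negative in $x$ and positive definite in $f$. It is therefore nonsingular with exactly one negative eigenvalue. Choose linear coordinates $(x,f,z)$ in which $L=\{z=z_0\}$. By Proposition 3.1(c), adding a large multiple of $(z-z_0)^2$ gives $m$ switches over the balls of $N$, and adds one positive eigenvalue.

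Now set $m=n-2$. Suppose that there were spaces $X_j$, with $\dim X_j\to\infty$ and $C(X_j)>1+\varepsilon$, none of which has an $n$-dimensional subspace carrying a quadratic with $m$ switches and exactly one negative eigenvalue. The maps $T_j$ of Proposition 3.4 are eventually injective. Proposition 3.1(a) transfers the switches just constructed to their ranges, which is a contradiction.

In a finite-dimensional space, one more application of Proposition 3.1(c) extends the quadratic to the whole space, adding only positive eigenvalues. Finally, Proposition 3.2 produces kinks without changing the Hessian. We have proved the following.

**Theorem 3.1** *For every $n\ge3$ and $\varepsilon>0$ there is $d$ with the following property. Every real normed space $X$ with $d\le\dim X\le\infty$ and $C(X)>1+\varepsilon$ has an $n$-dimensional subspace, and a quadratic on it, whose marginal function has at least $n-2$ kinks. The Hessian has exactly one negative eigenvalue. If $X$ is finite-dimensional, such a quadratic also exists on $X$ itself.*

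Together with Theorem 2.2, this gives the main result.

**Theorem 3.2** *Let $X$ be an infinite-dimensional real normed space.*

*If its norm comes from an inner product, then $K_n(X)=0$ for all $n$.*

*Otherwise, $K_n(X)\ge n-2$ for all $n\ge3$.*

One kink can be obtained without any assumption of high dimension, by the classical argument on midpoints of chords (see [1]). Consider a non-Euclidean normed plane. Suppose that, on each line $L$ missing the origin, the chords $L\cap B_\Delta$ with $\Delta>\min_{s\in L}\|s\|$ have a common midpoint. The linear map that fixes this point and reverses the direction of $L$ is then an isometry. It preserves the ellipse of largest area in the unit ball, so it is an orthogonal reflection for that ellipse. All such reflections arise in this way, which forces the norm to be Euclidean.

Hence two chords on some line have different midpoints. Choose a linear coordinate $x$ on that line vanishing strictly between these midpoints. Then $-x^2$ has a switch, and Propositions 3.1(c) and 3.2 apply. Since every non-Euclidean space contains a non-Euclidean plane [10], we obtain the converse of the first part of Theorem 2.2.

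**Theorem 3.3** *If a norm on $\mathbb R^n$ does not come from an inner product, the marginal function of some quadratic has a kink.*

## 4 Optimality of the linear order

For $0<\varepsilon\le1$, let $X_\varepsilon$ be the space $\ell_2$ with the norm

$$\|s\|^2=|s|^2+\varepsilon|s_1s_2|.$$

This is the maximum of two positive definite quadratic forms, and it violates the parallelogram law. Fix a subspace $Y$ of dimension $n\ge3$ and a quadratic on $Y$.

A solution with $s_1s_2\ne0$ is a local minimizer over one of the two ellipsoids $|s|^2\pm\varepsilon s_1s_2\le\Delta^2$ in $Y$. Any other solution is a minimizer over the Euclidean ball of $Y\cap\{s_1=0\}$ or of $Y\cap\{s_2=0\}$. Thus $v(\Delta)$ is always a locally minimal value of one of four Euclidean trust-region problems.

We describe these values as functions of $t=\Delta^2$, following the analysis of local minimizers by Martínez [12]. Write one of the four problems in orthonormal coordinates, and let $\mu_1\le\mu_2$ be the two smallest eigenvalues of its Hessian $H$. A local minimizer satisfies

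$$(H+\lambda I)s=-g,\qquad\lambda(t-|s|^2)=0,$$

and $H+\lambda I$ is positive semi-definite on $s^\perp$. Hence $\lambda\ge-\mu_2$, and

$$q(s)=-\tfrac12g^\top(H+\lambda I)^{+}g-\tfrac12\lambda t,\tag{4.1}$$

where $^+$ denotes the pseudoinverse.

The values $\lambda=0,-\mu_1,-\mu_2$ give at most three affine functions of $t$. For any other value, $g\neq0$ and

$$t=h(\lambda)\equiv g^\top(H+\lambda I)^{-2}g.$$

We have $h'<0$ on $(-\mu_1,+\infty)$ and $h''>0$ on $(-\mu_2,-\mu_1)$. After removing at most one critical point, $h$ therefore has at most three analytic inverse branches $\lambda(t)$ on these intervals. Each branch defines, through (4.1), an analytic function on an open interval, with derivative $-\lambda(t)/2$.

Consequently, the graph of $V(t)=v(\sqrt t)$ is covered by at most $24$ analytic arcs and $4$ points.

Two of these arcs either coincide on their common domain or meet at most $4n+1$ times. If one of them is affine, this follows from Rolle's theorem and the strict monotonicity of the branches. Otherwise, between two meeting points the slopes agree, which gives a solution of $h_1(\lambda)=h_2(\lambda)=t$. Different values of $t$ give different values of $\lambda$. The rational function $h_1-h_2$ has at most $4n$ zeros unless it vanishes identically. In that case the two inverse branches agree near this $t$. By analyticity the arcs then differ by a constant, which is zero because they meet.

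Now let $t$ be different from the endpoints of the arcs and from the four exceptional abscissas. If all arcs through $(t,V(t))$ coincide, then $V$ agrees with them near $t$ by continuity, and $t$ is not a kink. So there are at most $\binom{24}{2}(4n+1)+52$ kinks. Combining this with Theorem 3.2 gives the next result.

**Theorem 4.1** *For $0<\varepsilon\le1$ and $n\ge3$,*

$$n-2\le K_n(X_\varepsilon)\le1104\,n+328.$$

## 5 Exponential lower bounds

### 5.1 Kinks and curvature for the $\ell_p$ norms

Let $1\le p\le\infty$ with $p\ne2$. Put $m=n-1$ if $p>2$ and $m=\lfloor(n-1)/2\rfloor$ if $p<2$, and assume that $m\ge2$.

We first construct an affine subspace $L\subset\mathbb R^n$, whose coordinates include $y\in\mathbb R^m$, and a quadratic $q_0$ on $L$. The radius will be a continuous increasing function of a parameter $r\in[2^{-m}\gamma,\gamma]$, for some $\gamma>0$. The construction has two properties:

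- the minimizers of $q_0$ over $L\cap B_\Delta$ are $2^m$ continuously varying points, one for each $y\in\{-r,r\}^m$;
- the optimal value is a strictly convex function of $\Delta$.

Unused coordinates of $\mathbb R^n$ are set to zero.

**Case I. $1<p<\infty$**

Let $\beta$ be a large constant. For $p>2$, take $s=(\beta,y)$ and $\chi(t)=t^{p/2}$. For $p<2$, take

$$s=(\beta,\,1+y_1,\,1-y_1,\,\dots,\,1+y_m,\,1-y_m),\qquad \chi(t)=|1+\sqrt t|^p+|1-\sqrt t|^p-2.$$

In both cases $\|s\|_p^p=A+\sum_i\chi(y_i^2)$ with a constant $A\ge\beta^p$. The function $\chi$ is strictly increasing, $\chi(0)=0$, and $\chi''>0$ on $(0,1)$. For $p<2$, the last fact follows from $\chi(t)=2\sum_{j\ge1}\binom p{2j}t^j$, whose coefficients are all positive.

Choose $\gamma>0$ with $m\chi(\gamma^2)<\chi(1)$. Put $q_0=-|y|^2$ and $\Delta^p=A+m\chi(r^2)$. Every feasible point has $|y_i|<1$ for all $i$. Jensen's inequality then gives $|y|^2\le mr^2$, with equality exactly on $\{-r,r\}^m$.

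As a function of $t=r^2$, the radius has a positive second derivative when

$$(A+m\chi)\chi''>m(1-1/p)(\chi')^2.$$

For large $\beta$ this holds on the whole compact range of $t$. Then $r^2$ is strictly concave in $\Delta$, and the optimal value $-mr^2$ is strictly convex.

**Case II. $p=1$ or $p=\infty$**

Put $\gamma=1$, $\beta=m+1$, and $q_0=\beta(z-\beta)^2-|y|^2$.

For $p=\infty$, take $s=(z,y)$ and $\Delta=r$. The minimizers are clearly given by $z=r$ and $y\in\{-r,r\}^m$.

For $p=1$, take $s=(z+y_1,z-y_1,\dots,z+y_m,z-y_m)$ and $\Delta=2mr$. With $a_i=\max\{|z|,|y_i|\}$, the constraint is $\sum_ia_i\le mr$. It implies $|z|\le r$ and $a_i+|z|\le\beta$, so

$$|y|^2\le mz^2+\sum_i(a_i-|z|)(a_i+|z|)\le mr^2+m\beta(r-z).$$

Also $(z-\beta)^2\ge(r-\beta)^2+2m(r-z)$. Therefore

$$q_0\ge\beta(r-\beta)^2-mr^2+m\beta(r-z),$$

and the minimizers are again given by $z=r$ and $y\in\{-r,r\}^m$.

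For both norms, the optimal value $\beta(r-\beta)^2-mr^2$ is strictly convex in $\Delta$.

We now select among the sign vectors with a squared linear form, as in the subset-sum reductions for quadratic programming [15]. Let

$$\sigma=\sum_{i=1}^m2^{i-1}y_i,\qquad q_1=(\sigma-\gamma)^2.$$

On $\{-r,r\}^m$, the quotient $\sigma/r$ ranges over the odd integers of absolute value less than $2^m$. Minimizing $q_1$ selects one nearest to $\gamma/r$. For $j=1,3,\dots,2^m-3$, the radii with

$$j+\tfrac12\le\gamma/r\le j+\tfrac32$$

thus form a switch, with $\theta=(j+1)r$.

In each gap between consecutive switches, fix three radii. The optimal values of $q_0$ at these radii satisfy a strict convexity inequality. Now apply Propositions 3.1(b), 3.1(c), and 3.2, in this order. The optimal values can be made to change arbitrarily little at each step, so these finitely many inequalities persist. This proves the following theorem.

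**Theorem 5.1** *Let $1\le p\le\infty$ with $p\ne2$. Let $m=n-1$ if $p>2$ and $m=\lfloor(n-1)/2\rfloor$ if $p<2$, and assume that $m\ge2$. For the $\ell_p$ norm on $\mathbb R^n$, there is a quadratic whose marginal function has at least $2^{m-1}-1$ kinks. These can be chosen so that $v$ is not convex near any of them and is not concave between any two of them.*

### 5.2 Cubic models

We now keep the Euclidean norm and allow $q$ in (1.2) to have degree three. The construction uses the recursion $T_{2j}=2T_j^2-1$ for Chebyshev polynomials, an idea taken from Nesterov's Chebyshev–Rosenbrock function (see [9]).

Let $n\ge2$ and $\delta=1/n$. For $1\le\Delta\le\sqrt3$ put $\tau=\Delta^2-2\in[-1,1]$. Define

$$\begin{aligned}q_0&=-|s|^2,\\ q_1&=s_1^2-2\delta s_1(|s|^2-2),\\ q_j&=s_j^2-2s_j\big(2s_{j-1}^2/\delta-\delta\big),\qquad 2\le j\le n-1,\\ q_n&=s_n\big(2s_{n-1}^2/\delta^2-1\big).\end{aligned}$$

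Minimizing $q_0,\dots,q_j$ successively over $B_\Delta$, for $j\le n-1$, leaves the continuous family

$$Z_j(\Delta)=\{s:\ |s|=\Delta,\ \ s_i=\delta T_{2^{i-1}}(\tau)\text{ for }1\le i\le j\}.$$

Since $(n-1)\delta^2<1$, these sets are nonempty, and $Z_{n-1}(\Delta)$ consists of two points with opposite nonzero values of $s_n$.

On $Z_{n-1}$ we have $q_n=s_nT_{2^{n-1}}(\tau)$. With $\sigma=s_n$ and $\theta=0$, the intervals between consecutive extrema of this Chebyshev polynomial give $2^{n-1}$ switches. We apply Proposition 3.1(b) with $q_{n-1},\dots,q_0$ in turn, and then Proposition 3.2.

**Theorem 5.2** *For $n\ge2$, there is a cubic polynomial on $\mathbb R^n$ whose marginal function for the Euclidean norm has at least $2^{n-1}$ kinks.*

### 5.3 An upper bound

Let $p$ be rational or infinite, and let $q$ have degree at most three. The epigraph of $v$ is described by

$$\exists u:\quad\|u\|_p\le1,\quad q(\Delta u)\le w.$$

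If $p=a/b$ with positive integers $a$ and $b$, the norm constraint can be written as $r_i\ge0$, $r_i^{2b}=u_i^2$, and $\sum_ir_i^a\le1$. If $p=\infty$, it is $u_i^2\le1$. Slack variables and a sum of squares turn the system into one polynomial equation in $O(n)$ variables, whose degree depends only on $p$.

The projection onto a coordinate plane of the real zero set of a polynomial of degree $d\ge2$ in $k$ variables is described by sign conditions on $d^{O(k)}$ polynomials of degree $d^{O(k)}$ [3, Chapter 14]. The graph of $v$ lies in the boundary of such a projection. It therefore lies in the zero set of a nonzero square-free polynomial $P(\Delta,w)$ of degree $2^{O(n)}$.

By the implicit function theorem, $\partial_wP$ vanishes on this graph at every kink. So the kinks are roots of the resultant of $P$ and $\partial_wP$ with respect to $w$. This is a nonzero polynomial in $\Delta$ of degree $2^{O(n)}$.

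**Theorem 5.3** *Fix $p\ge1$, rational or infinite. For the $\ell_p$ norm on $\mathbb R^n$, the marginal function of a polynomial of degree at most three has at most $2^{O(n)}$ kinks.*

Table 1 collects the results.

| Norm | Model | Worst-case number of kinks in dimension $n$ |
|---|---|---|
| any | convex quadratic | $0$ |
| Euclidean | quadratic | $0$, by [2] |
| subspaces of an infinite-dimensional space that is not an inner-product space | quadratic | at least $n-2$ |
| subspaces of $X_\varepsilon$ | quadratic | $\Theta(n)$ |
| $\ell_p$ on $\mathbb R^n$, $p\ne2$ | quadratic | $2^{\Omega(n)}$, and $2^{\Theta(n)}$ if $p$ is rational or infinite |
| Euclidean | cubic | $2^{\Theta(n)}$ |

Table 1: Kinks of the marginal function.

## 6 Final remarks

The number $d$ in Theorem 3.1 comes from a compactness argument, and we have no estimate for it. We have not proved that every non-Euclidean norm on $\mathbb R^n$ admits a number of kinks proportional to $n$, or even that $d$ can be chosen independently of $\varepsilon$. For an arbitrary non-Euclidean norm on $\mathbb R^n$, Theorem 3.3 guarantees only one kink.

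Our results count kinks and give no lower bound on the jumps of $v'$, which may be very small in these examples. Also, the quadratics of Theorem 5.1 have at least $m$ negative eigenvalues. We leave open whether one negative eigenvalue suffices for exponential growth for every $p\ne2$.
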